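# Two projections suffice: testing independence uniformly over dimensions and tails

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Projection correlation needs no moments and is defined in every dimension, but a small value does not imply that two random vectors are nearly independent. We show that this defect disappears when each vector is projected onto two random directions instead of one. The resulting wedge covariance is an explicit function of angles and has no tuning parameter. We measure distance from independence by the least mean change in the cosines of random triangles that makes the vectors independent. For every distribution on $\mathbb R^p\times\mathbb R^q$, a distance of at least $\varepsilon\le1$ forces the wedge covariance to be at least $e^{-Ch}$, where $h=d\log\{1+1/(d\varepsilon^2)\}\le\varepsilon^{-2}$, $d=p+q$ and $C$ is an absolute constant. At fixed error probabilities, a permutation test therefore detects all such alternatives from $e^{Ch}$ observations, whatever their tails. For small $\varepsilon$, no test improves on this by more than a constant factor in the exponent. We deduce a Cramér–Wold theorem that is uniform over all dimensions and distributions: random two-dimensional projections control random projections of any fixed dimension in Kolmogorov distance. One-dimensional projections do not, even in the plane.

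*Some key words:* Cramér–Wold theorem; Heavy tail; Minimax test; Projection correlation; Wasserstein distance.

## 1. INTRODUCTION

Given a random sample from the joint distribution of $X\in\mathbb R^p$ and $Y\in\mathbb R^q$, we wish to decide whether $X$ and $Y$ are independent, with no assumption on that distribution and no bound on $p$ or $q$.

For continuous scalar variables the problem is well understood. The coefficients of Hoeffding (1948) and Blum et al. (1961) depend only on the copula. The second is small exactly when the copula is close to uniform, so its test is consistent uniformly over all marginal distributions. Similar uniformity underlies the characterization of quasirandom permutations by Král' & Pikhurko (2013).

For vectors, the available methods include distance covariance (Székely et al., 2007), the Hilbert–Schmidt criterion (Gretton et al., 2005), ranks of distances (Heller et al., 2013) and ball covariance (Pan et al., 2020). Zhu et al. (2017) averaged Hoeffding's coefficient over one-dimensional projections, seeking a measure that is free of moments and tuning parameters and is insensitive to dimension. Kim et al. (2020) averaged related statistics. The usual justification for such a measure is that it vanishes only under independence. That is a statement about one distribution at a time. It leaves open whether a small value means approximate independence, in a sense that does not deteriorate as the tails become heavier or the dimensions grow.

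The quantitative results known to us do not settle this. Minimax theory assumes smooth densities in fixed dimensions (Berrett et al., 2021; Albert et al., 2022), or measures the signal by the test's own coefficient (Kim et al., 2020). Bounds on Wasserstein distances by projected or energy distances require bounded support or moments, and their exponents tend to zero with the dimension (Bobkov & Götze, 2024; Modeste & Dombry, 2024). Without such conditions, recovering a distribution function from its one-dimensional projections is unstable (Zaitsev, 1998).

We prove that a fixed statistic of order eight certifies approximate independence for all distributions in all dimensions. If its population value is small, the pair can be coupled to an exactly independent pair whose samples have almost the same angles. Our bound is sharp in every dimension, up to the constant in its exponent, and the associated test is minimax optimal in the same sense. No such bound holds for projection correlation, ball covariance or Gaussian-kernel criteria, even with the best bandwidths. We first define the distance and the statistic, then state these results, and finally give two examples that mark their limits.

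## 2. WEDGE COVARIANCE

### 2.1. Motivation

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. They never depend on the dimensions or distributions. Let $\Delta$ be the joint law of $(X,Y)$ minus the product of its marginals, so that $\int f(x)g(y)\,d\Delta=\operatorname{cov}\{f(X),g(Y)\}$.

We need a distance from independence that involves neither moments nor a unit of length. Put $u_z(x)=(x-z)/\|x-z\|$, with $u_z(z)=0$. The cosines of a triangle form the vector
$$
\tau(x_1,x_2,x_3)=\bigl(u_{x_1}(x_2)^{\mathrm T}u_{x_1}(x_3),\ u_{x_2}(x_1)^{\mathrm T}u_{x_2}(x_3),\ u_{x_3}(x_1)^{\mathrm T}u_{x_3}(x_2)\bigr).
$$
For independent copies $Z,Z'$ of $X$, let
$$
\rho_X(x,x')=E\|\tau(x,Z,Z')-\tau(x',Z,Z')\|_1 ,
$$
and define $\rho_Y$ likewise. The angular distance from independence is
$$
\mathcal A(X,Y)=\inf E\{\rho_X(X,X^*)+\rho_Y(Y,Y^*)\}.
$$
The infimum is over couplings of $(X,Y)$ with a pair $(X^*,Y^*)$ that has the same marginals and independent components.

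Thus $\mathcal A$ is a Wasserstein measure of dependence; see Catalano & Lavenant (2025) for this class. Its cost compares two points through their relations to the population, like the neighbourhood distance of Lovász & Szegedy (2010). If $X$ is scalar with continuous distribution function $F$, then $\rho_X(x,x')=4t(2-t)$ with $t=|F(x)-F(x')|$. For continuous scalar variables, $\mathcal A$ is therefore the Wasserstein distance between the copula and the uniform law, up to constant factors.

The distance also limits every test that depends stably on angles. Suppose that the rejection probability of a level-$\alpha$ test is a function of the cosines of all triangles in the $X$ sample and in the $Y$ sample, with Lipschitz constant $L$ for the $\ell_1$ norm. Take $n$ independent copies of a coupling, and replace the vertices of each triangle one at a time. This gives
$$
\text{power}\le\alpha+Ln^3\mathcal A(X,Y).\tag{1}
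$$

We now define the statistic. Let $a_1,\dots,a_m$ be standard normal vectors in $\mathbb R^p$ and $Z_1,\dots,Z_m$ copies of $X$, all independent. Put
$$
D_m=\{x:a_j^{\mathrm T}x\le a_j^{\mathrm T}Z_j,\ j=1,\dots,m\}.
$$
Construct $D_m'\subset\mathbb R^q$ independently from the law of $Y$, and let
$$
W_m^2=E\{\Delta(D_m\times D_m')^2\},\qquad \operatorname{Wcov}(X,Y)=W_2 .
$$
We call $W_2$ the wedge covariance. Up to a constant, $W_1$ is projection covariance with the weighting of Blum et al. (1961). We avoid Hoeffding's weighting because it can vanish under dependence (Yanagimoto, 1970).

Let $\theta(x,x';z)$ be the angle at $z$ between $x$ and $x'$. Set it to $0$ if exactly one of $x,x'$ equals $z$, and to $-\pi$ if both do. The formula used by Escanciano (2006) and Zhu et al. (2017) then reads
$$
\operatorname{pr}(a_1^{\mathrm T}x\le a_1^{\mathrm T}z,\ a_1^{\mathrm T}x'\le a_1^{\mathrm T}z)=\{\pi-\theta(x,x';z)\}/(2\pi).\tag{2}
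$$
Write $k_X(x,x')=E\{\pi-\theta(x,x';Z)\}/(2\pi)$. Finally, for independent standard normal matrices $A\in\mathbb R^{m\times p}$ and $B\in\mathbb R^{m\times q}$, let
$$
K_m^2=E\sup_{s,t\in\mathbb R^m}\Delta\{(x,y):Ax\le s,\ By\le t\}^2 .
$$
This is the mean squared Kolmogorov distance from independence of random $m$-dimensional projections.

PROPOSITION 1. *For every distribution of $(X,Y)$ and every $m\ge1$:*

(i) $W_m^2=\iint k_X(x,x')^m\,k_Y(y,y')^m\,d\Delta(x,y)\,d\Delta(x',y')$;

(ii) $c_mK_m^{m+1}\le W_m\le K_m$, *where $c_m>0$ depends only on $m$;*

(iii) $W_m^2\le Cm\,\mathcal A(X,Y)^{1/2}$;

(iv) *$W_m$ and $\mathcal A$ vanish exactly under independence, and are unchanged by separate translations, rescalings and orthogonal transformations of $X$ and $Y$.*

By (i), using a second projection amounts to squaring the kernel.

### 2.2. Uniform properties

Our main result is the converse of Proposition 1(iii). Let $d=p+q$ and
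$$
h_d(\varepsilon)=d\log\{1+1/(d\varepsilon^2)\}.
$$
This increases with $d$ to the finite limit $\varepsilon^{-2}$.

THEOREM 1. *Let $p,q\ge1$ and $0<\varepsilon\le1$. Every distribution with $\mathcal A(X,Y)\ge\varepsilon$ satisfies*
$$
\operatorname{Wcov}(X,Y)\ge\exp\{-Ch_d(\varepsilon)\}.
$$
*In particular,*
$$
\mathcal A\le C\min\bigl[\{\log(1/\operatorname{Wcov})\}^{-1/2},\ \operatorname{Wcov}^{c/d}\bigr].
$$

The first term in the minimum does not involve the dimensions. The difficulty is that a distribution can place mass at arbitrarily many scales around arbitrarily many centres, so that no normalization makes the family tight. The proof assigns each point a nearby centre and a scale, and records only its direction across long ranges of scales. It then passes this description through a Gaussian channel. The use of Gaussian noise to localize a measure is due to Eldan (2020); we follow the formulation of El Alaoui & Montanari (2022). A rate of the same form as $h_d$ appears in the compression of inner products (Alon & Klartag, 2017).

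COROLLARY 1. *For any sequence of pairs $(X,Y)$, with arbitrary distributions and dimensions, the following are equivalent: $\mathcal A\to0$; $\operatorname{Wcov}\to0$; $K_2\to0$; $K_m\to0$ for every fixed $m$. Each implies that the projection covariance tends to zero, and that the Hilbert–Schmidt criterion with Gaussian kernels tends to zero uniformly over both bandwidths.*

Taking $Y$ to be a fair binary label gives a Cramér–Wold theorem for two sequences of probability measures. If the Kolmogorov distance between their random two-dimensional projections tends to zero in probability, then the same holds in every fixed dimension. No tightness is assumed. Example 1 shows that two cannot be replaced by one.

### 2.3. Finite-sample properties

Given a random sample $(X_i,Y_i)$ $(i=1,\dots,n)$, define
$$
G^X_{kl}=\Bigl[\frac1{2\pi n}\sum_{r=1}^n\{\pi-\theta(X_k,X_l;X_r)\}\Bigr]^2 .
$$
Let $\tilde G^X$ be the doubly centred version of this matrix, and define $\tilde G^Y$ likewise. The squared wedge covariance of the empirical distribution is
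$$
\hat W^2=n^{-2}\sum_{k,l=1}^n\tilde G^X_{kl}\tilde G^Y_{kl}.
$$
Given the interpoint distances, this takes $O(n^3)$ operations, and each permutation takes a further $O(n^2)$. The wedge test rejects if at most a fraction $\alpha$ of the $n!$ permutations of the $Y$ sample give a value at least as large as $\hat W^2$.

THEOREM 2. *Let $\alpha,\beta\in(0,1)$ and $0<\varepsilon\le1$. The wedge test has level $\alpha$. If $n\ge\exp\{Ch_d(\varepsilon)\}/(\alpha\beta)$, its power is at least $1-\beta$ against every distribution with $\mathcal A(X,Y)\ge\varepsilon$.*

THEOREM 3. *There is an absolute constant $\varepsilon_0>0$ such that the following holds for all $p,q\ge1$ and $0<\varepsilon\le\varepsilon_0$. Every level-$\alpha$ test of independence based on $n$ observations has power at most $\alpha+n^2\exp\{-ch_d(\varepsilon)\}$ at some distribution with $\mathcal A\ge\varepsilon$. Moreover, some distribution with $\mathcal A\ge\varepsilon$ has $\operatorname{Wcov}\le C\exp\{-ch_d(\varepsilon)\}$.*

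For fixed $\alpha+\beta<1$ and small $\varepsilon$, the logarithm of the minimax sample size thus has exact order $h_d(\varepsilon)$. The wedge test attains this order without knowing $\varepsilon$. The distributions in Theorem 3 can be taken to have bounded support, so arbitrary tails cost at most a constant in the exponent.

Theorem 2 and (1) also compare the wedge test with all stable tests based on angles. Suppose that a test as in (1), possibly designed for the alternative at hand, has power $\alpha+\eta$ from $n_0$ observations. Then the wedge test detects that alternative from a sample whose size, at fixed error probabilities, depends only on $Ln_0^3/\eta$. In fixed dimensions this size is polynomial in $Ln_0^3/\eta$.

## 3. EXAMPLES

*Example 1.* Let $U$ and $\Theta$ be independent and uniform on $[0,1]$ and $[0,2\pi]$. For $L\ge1$, put
$$
X=e^{LU}(\cos\Theta,\sin\Theta)^{\mathrm T},\qquad Y=\cos2\Theta .
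$$
Here $Y$ is a fixed smooth function of the direction of $X$, while $\|X\|$ ranges over many orders of magnitude.

PROPOSITION 2. *In Example 1, $\mathcal A(X,Y)\ge c$ and $\operatorname{Wcov}(X,Y)\ge c$ for all $L$. However,*
$$
|\Delta(D\times D')|\le3/L
$$
*for every disc or half-plane $D$ and every Borel set $D'$. Consequently, as $L\to\infty$, the following tend to zero: $K_1$, the projection correlation, the unweighted ball covariance, and the Gaussian-kernel Hilbert–Schmidt criterion maximized over both bandwidths.*

Theorem 1 therefore has no analogue for any of these measures, even when $p=2$ and $q=1$. At most scales a half-plane either misses the data, contains them, or cuts them almost through the origin. In none of these cases does it register an even function of the direction. A wedge does.

*Example 2.* Let $X=Y\sim N(0,I_p)$ with $p\to\infty$. Random triangles become equilateral, so $\mathcal A(X,Y)\to0$. The dependence survives only in vanishing fluctuations of the angles, which studentized statistics can exploit; see Zhu et al. (2020) for this regime. Our dimension-free guarantee concerns dependence that is visible in angles at a fixed precision, and does not describe such fluctuations.

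## APPENDIX

### Proof of Proposition 1

Part (i) follows from (2) and Fubini's theorem, and the upper bound in (ii) is immediate.

For the lower bound, fix $A,B$ and thresholds at which the discrepancy has absolute value $\eta>0$. Each of the $2m$ half-spaces involved has marginal probability at least $\eta$. If a scalar $V$ has distribution function $F$, then $\operatorname{pr}\{F(V)<t\}\le t$ for $t\ge0$. Hence $F(s)\ge\eta$ implies
$$
\operatorname{pr}\{V\le s,\ F(s)-F(V)\le\eta/(4m)\}\ge\eta/(4m).
$$
On this event, replacing the threshold $s$ by $V$ changes the discrepancy by at most $\eta/(4m)$. Thus $|\Delta(D_m\times D_m')|\ge\eta/2$ with conditional probability at least $\{\eta/(4m)\}^{2m}$. Take the supremum over thresholds, average over $A,B$ and apply Jensen's inequality.

For (iii), let $x\ne x^*$. The event $Z=Z'=x$ shows that
$$
\rho_X(x,x^*)\ge\operatorname{pr}(X=x)^2.\tag{A1}
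$$
Since $\arccos$ is Hölder continuous with exponent $1/2$,
$$
E|k_X(x,Z')-k_X(x^*,Z')|\le C\rho_X(x,x^*)^{1/2}+\operatorname{pr}(X\in\{x,x^*\})\le C\rho_X(x,x^*)^{1/2}.
$$
Put $f(x,y)=\int k_X(x,x')^mk_Y(y,y')^m\,d\Delta(x',y')$. The marginals of $|\Delta|$ are at most twice the laws of $X$ and $Y$, so
$$
|f(x,y)-f(x^*,y^*)|\le Cm\{\rho_X(x,x^*)^{1/2}+\rho_Y(y,y^*)^{1/2}\}.
$$
Now use $W_m^2=E\{f(X,Y)-f(X^*,Y^*)\}$ and Jensen's inequality.

In (iv), invariance is clear, and independence gives $\mathcal A=0$. Conversely, $\mathcal A=0$ implies $W_m=0$, which implies $K_m=0$. Almost all pairs of projections are then independent, so the joint characteristic function factorizes. $\square$

### Proof of Theorem 1

Fix an integer $M\ge2$ and write $h=h_d(1/M)$. Then $h\ge h_{p+1}(1/M)\ge2\log M$, and likewise for $q$. Any fixed power of $M$ is therefore at most $e^{Ch}$. For a signed measure, $\|\cdot\|$ denotes total variation, and for a tensor it denotes the Euclidean norm.

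A *lift* is a map from $\mathbb R^p$ to the unit sphere of $\mathbb R^{p+1}$ of the form
$$
v_{z,r}(x)=(x-z,\ r)/(\|x-z\|^2+r^2)^{1/2}.
$$
We include the pointwise limits $v_{z,0}(x)=(u_z(x),I(x=z))$ and $v_{z,\infty}(x)=(0,1)$. The last coordinate of $v$ is written $v^0$.

LEMMA A1. *If $V=v(X)$ and $V'=v'(Y)$ for any two lifts, then for all $k,l\ge0$,*
$$
\|\operatorname{cov}(V^{\otimes k},V'^{\otimes l})\|\le C(k+1)(l+1)K_2 .
$$

*Proof.* By dominated convergence, assume that both radii are positive and finite. Append an independent normal column to each of the two-row matrices $A,B$, obtaining $\tilde A,\tilde B$. The event $\tilde AV\le0$ has the form $AX\le s$, and similarly for $V'$. Hence
$$
E\operatorname{cov}^2\{I(\tilde AV\le0),I(\tilde BV'\le0)\mid\tilde A,\tilde B\}\le K_2^2 .
$$
Expand $(\pi/2+\arcsin t)^2/(4\pi^2)=\sum_kg_kt^k$, as in Schoenberg (1942). The coefficients are nonnegative and summable. By (2), the left-hand side above equals
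$$
\sum_{k,l}g_kg_l\|\operatorname{cov}(V^{\otimes k},V'^{\otimes l})\|^2 .
$$
For odd $k$, the coefficient of $t^k$ in $\arcsin t$ is at least $ck^{-3/2}$, and the coefficient of $t^{k+1}$ in $(\arcsin t)^2$ is at least as large. Thus $g_k\ge c(k+1)^{-2}$ for every $k$. $\square$

The even coefficients are the only reason for the second projection.

For a polynomial $Q(v)=\sum_k\langle T_k,v^{\otimes k}\rangle$ with symmetric tensors $T_k$, let $\|Q\|_*=\sum_k(k+1)\|T_k\|$. This norm is submultiplicative. Let $N_v$ be the normal law with mean $Mv$ and identity covariance. Pinsker's inequality gives $\|N_v-N_w\|\le M\|v-w\|$.

LEMMA A2. *For any lifts $v,v'$ and polynomials $Q,Q'$,*
$$
\Bigl\|\int Q\{v(x)\}Q'\{v'(y)\}\,N_{v(x)}\otimes N_{v'(y)}\,d\Delta\Bigr\|\le e^{Ch}\|Q\|_*\|Q'\|_*K_2 .
$$

*Proof.* Put $\sigma^2=1+M^2/(p+1)$, $b=2-\sigma^{-2}$ and $\gamma=N(0,\sigma^2I_{p+1})$. For unit vectors $v,w$, Gaussian integration gives
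$$
\int\frac{dN_v}{d\gamma}\frac{dN_w}{d\gamma}\,d\gamma=R\exp\{M^2(v^{\mathrm T}w-1)/b\},\qquad R=(\sigma^2/b)^{(p+1)/2}\exp\{M^2/(b\sigma^2)\}.
$$
Since $b\ge1$ and $t/(1+t)\le\log(1+t)$, we have $R\le e^{3h/2}$. The displayed kernel is $R\sum_k\pi_k(v^{\mathrm T}w)^k$, where the $\pi_k$ are Poisson probabilities with mean at most $M^2$. Define $\gamma',R',\pi_l'$ in the same way for $q$.

The density of the signed measure in the lemma has squared $L^2(\gamma\otimes\gamma')$ norm
$$
RR'\sum_{k,l}\pi_k\pi_l'\,\|\operatorname{cov}\{Q(V)V^{\otimes k},Q'(V')V'^{\otimes l}\}\|^2 .
$$
Contracting tensors in Lemma A1 bounds each covariance by $C(k+1)(l+1)\|Q\|_*\|Q'\|_*K_2$. Finally, $\sum_k\pi_k(k+1)^2\le CM^4$, and the $L^2$ norm bounds the total variation. $\square$

The next lemma describes an arbitrary distribution by terms of this kind.

LEMMA A3. *For any distribution of $X$, there are at most $CM^{11}$ labels $j$, with Borel functions $\chi_j\ge0$ summing to one and lifts $v_j$, that have the following properties.*

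(i) *Given $X$, draw $j$ with probability $\chi_j(X)$ and then $\xi\sim N_{v_j(X)}$. Let $X^\circ$ be a conditionally independent copy of $X$ given $\Gamma=(j,\xi)$. Then $E\rho_X(X,X^\circ)\le C/M$.*

(ii) *There are functions $F_j$, each a sum of at most two terms $Q\{v(x)\}N_{v(x)}$ with $v$ a lift and $\|Q\|_*\le e^{Ch}$, such that*
$$
\sum_jE\|\chi_j(X)N_{v_j(X)}-F_j(X)\|\le CM^{-4},\qquad \sup_x\sum_j\|F_j(x)\|\le CM^2 .
$$

*Proof. Step 1: centres.* Among $M+1$ independent copies of $X$, a specified one is strictly nearest to $X$ with probability at most $1/(M+1)$. Hence there are distinct points $z_1,\dots,z_m$, with $m\le M$, such that $\delta(x)=\min_i\|x-z_i\|$ satisfies
$$
\operatorname{pr}\{\|X-Z\|<\delta(X)\}\le1/M.\tag{A2}
$$
Put $s_i(x)=\log\|x-z_i\|\in[-\infty,\infty)$. Let $\zeta_1,\dots,\zeta_m$ be independent, with a fixed infinitely differentiable density supported in $[0,1]$ and survival function $S$. If $x$ is not a centre, let $\eta_i(x)$ be the probability that $i$ minimizes $s_i(x)+\zeta_i$. That is,
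$$
\eta_i(x)=E\prod_{k\ne i}S\{s_i(x)+\zeta_i-s_k(x)\}.\tag{A3}
$$
Set $\eta_i=0$ at all centres. If $\eta_i(x)>0$, then $\|x-z_i\|\le e\,\delta(x)$.

*Step 2: scales.* Using quantiles, choose a nonempty set $\Lambda_i$ of at most $2M$ real numbers that contains $s_i(z_k)$ for every $k\ne i$, and such that each component of $\mathbb R\setminus\Lambda_i$ contains $s_i(X)$ with probability at most $1/M$.

Let $\Omega_T$ be the set of $x$ for which $s_i(x)$ is within $M$ of $\lambda+T$ or $\lambda-T$, for some $i$ and some $\lambda\in\Lambda_i$. For fixed $i$, $\lambda$ and sign, these windows are disjoint as $T$ runs through $3M,6M,\dots,3M^9$. We can therefore fix one such $T$ with
$$
\operatorname{pr}(X\in\Omega_T)\le4M^{-6}.\tag{A4}
$$
Call an integer *active* for $i$ if it is within $T$ of $\Lambda_i$. The other integers form at most $2M+1$ maximal runs, two of them infinite.

Fix an infinitely differentiable $\varphi\ge0$, supported in $[-1,1]$, with $\sum_{\ell\in\mathbb Z}\varphi(t-\ell)=1$. There are three kinds of label.

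- A *centre* $z_i$ has $\chi_j(x)=I(x=z_i)$ and $v_j=v_{z_i,0}$.
- A *shell* $(i,\ell)$, with $\ell$ active for $i$, has $\chi_j=\eta_i\,\varphi(s_i-\ell)$ and $v_j=v_{z_i,e^\ell}$.
- A *gap* $(i,J)$, with $J$ a maximal inactive run, has $\chi_j=\eta_i\sum_{\ell\in J}\varphi(s_i-\ell)$ and $v_j=v_{z_i,0}$.

The $\chi_j$ sum to one. There are at most $CM^{11}$ shells and $CM^2$ gaps.

*Step 3: proof of* (i). Take $Z,Z'$ independent of $(X,X^\circ,\Gamma)$. Let $w$ be any vector with $\|w\|\le1$ that depends only on $(j,Z,Z')$. Then $E|w^{\mathrm T}\{v_j(X)-\xi/M\}|\le1/M$. Since $(X^\circ,\Gamma)$ has the law of $(X,\Gamma)$,
$$
E|w^{\mathrm T}\{v_j(X)-v_j(X^\circ)\}|\le2/M.\tag{A5}
$$
If $j$ is a centre, then $X^\circ=X$.

If $j$ is a shell, take $z_i$ as the origin and $e^\ell$ as the unit of length. Both $X$ and $X^\circ$ have norm in $[e^{-1},e]$, and $\delta\ge e^{-2}$ at both. By (A2), outside an event of total probability at most $4/M$, both are at distance at least $e^{-2}$ from $Z$ and $Z'$. These distances are then at least $c(1+\|Z\|)$ and $c(1+\|Z'\|)$, respectively. Put
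$$
\vartheta=\bigl|\|X\|^2-\|X^\circ\|^2\bigr|+\sum_{w}|w^{\mathrm T}(X-X^\circ)|,
$$
where $w$ runs over $u_0(Z)$, $u_0(Z')$ and $u_Z(Z')$. On the shell, $v=v^0(x,1)$, $\|x\|^2=(v^0)^{-2}-1$ and $v^0\ge c$. Thus (A5) gives $E\{\vartheta I(j\text{ is a shell})\}\le C/M$.

Outside the excluded event, replacing $X$ by $X^\circ$ multiplies its distances to $Z$ and $Z'$ by $1+O(\vartheta)$. It changes $(X-Z)^{\mathrm T}(X-Z')$ by at most $\vartheta(1+\|Z\|+\|Z'\|)$, and it changes $(X-Z)^{\mathrm T}u_Z(Z')$ and $(X-Z')^{\mathrm T}u_{Z'}(Z)$ by at most $\vartheta$. Each of the three cosines therefore changes by at most $C\vartheta$.

If $j$ is a gap, then $s_i(X)$ and $s_i(X^\circ)$ lie in the same component of $\mathbb R\setminus\Lambda_i$, at distance at least $M$ from its ends. With conditional probability at least $1-2/M$, neither $s_i(Z)$ nor $s_i(Z')$ lies in that component. For both $x=X$ and $x=X^\circ$ we then have
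$$
u_Z(x)=\begin{cases}u_{z_i}(x)+O(e^{-M}),&s_i(Z)\text{ below the component},\\ u_Z(z_i)+O(e^{-M}),&s_i(Z)\text{ above the component},\end{cases}
$$
and similarly for $Z'$. The cosines are $u_Z(x)^{\mathrm T}u_{Z'}(x)$, $u_Z(x)^{\mathrm T}u_Z(Z')$ and $u_{Z'}(x)^{\mathrm T}u_{Z'}(Z)$. Up to $O(e^{-M})$, each is either free of $x$ or has the form $w^{\mathrm T}v_j(x)$ covered by (A5). The cosines are bounded on the excluded events, so (i) follows.

*Step 4: approximation of centres and gaps.* For a centre, $F_j=v_j^0N_{v_j}$ is exact.

Consider a gap whose run has ends $a\le b$, possibly infinite. Let $\nu$ be the number of centres $z_k$, including $z_i$, with $s_i(z_k)\le a$. Define
$$
P_t(x)=\{1-v^0_{z_i,e^t}(x)\}N_{v_{z_i,e^t}(x)},\qquad F_j=(P_a-P_b)/\nu .
$$
Then $\|F_j(x)\|\le2$ for all $x$.

Let $x\notin\Omega_T$. Then $s_i(x)$ is more than $M-1$ from each finite end of the run. Consequently $\sum_{\ell\in J}\varphi\{s_i(x)-\ell\}=I\{a<s_i(x)\le b\}$, and
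$$
\|P_t(x)-I\{s_i(x)>t\}N_{v_j(x)}\|\le CMe^{-M}\qquad(t=a,b).
$$
If also $a<s_i(x)\le b$, the $\nu$ centres just counted satisfy $|s_k(x)-s_i(x)|\le Ce^{-M}$, while the others satisfy $s_k(x)\ge s_i(x)+1$. By (A3), $\eta_i(x)=1/\nu+O(Me^{-M})$. Thus $\|\chi_jN_{v_j}-F_j\|\le CMe^{-M}$ off $\Omega_T$. By (A4), the expected errors of all gaps sum to at most $CM^{-4}$.

*Step 5: approximation of shells.* We find a polynomial $Q$ with
$$
\sup_x|\chi_j(x)-Q\{v_j(x)\}|\le CM^{-15},\qquad\|Q\|_*\le e^{Ch}.\tag{A6}
$$
Taking $F_j=Q(v_j)N_{v_j}$ and summing over the shells then completes (ii).

Use the origin and unit of Step 3. On the support of $\varphi(s_i)$, the factors in (A3) with $\|z_k\|>e+e^2$ equal one and can be omitted. For the other factors, put $t_k=(u_0(z_k),0)^{\mathrm T}v$, so that
$$
\|x\|^2=(v^0)^{-2}-1,\qquad\|x-z_k\|^2=\|x\|^2-2\|z_k\|t_k/v^0+\|z_k\|^2 .
$$
The $k$th factor is a fixed smooth function of $e^{-2\zeta_i}\|x-z_k\|^2/\|x\|^2$, equal to zero for arguments below $e^{-2}$. Multiply it by a fixed smooth cutoff in $s_i$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. This does not change $\chi_j$, and it confines $v^0$ to a compact subset of $(0,1)$.

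We have now written $\chi_j=f\circ v_j$, where $f$ is an average over $\zeta_i$ of products of at most $M$ factors, one being $\varphi(s_i)$. Each factor is a function of $(v^0,t_k)\in[-1,1]^2$ with values in $[0,1]$. Its derivatives of each order are bounded by absolute constants.

Suppose first that $p+1\ge M^{5/4}$, so that $h\ge cM^{5/4}$. Truncate the Chebyshev series of each factor at degree $\lceil M^{1/4}\rceil$ in each variable. The coefficients decay faster than any power, so the error is at most $CM^{-16}$. The absolute coefficients of the Chebyshev polynomial of degree $k$ sum to at most $3^k$, so each truncation has $\|\cdot\|_*\le\exp(CM^{1/4})$. Multiplying the truncations and averaging over $\zeta_i$ gives (A6).

Suppose instead that $p+1<M^{5/4}$, so that $h\ge cp\log M$. The function $f$ is $CM$-Lipschitz on the unit sphere. With $\omega$ uniform on that sphere and $k=pM^{32}$, set
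$$
Q(v)=\kappa^{-1}E\Bigl\{f(\omega)\Bigl(\frac{1+\omega^{\mathrm T}v}2\Bigr)^k\Bigr\},\qquad\kappa=\prod_{l=0}^{k-1}\frac{p/2+l}{p+l}.
$$
For unit $v$, the vari$(1+\omega^{\mathrm T}v)/2$ has the beta distribution with parameters $(p/2,p/2)$, and $\kappa$ is its $k$th moment. Hence $Q(v)$ averages $f$ under a probability measure for which $E\|\omega-v\|^2=2p/(p+k)$. The error is therefore at most $CM^{-15}$. Moreover,
$$
\|Q\|_*\le(k+1)/\kappa\le e(k+1)(1+2k/p)^{p/2}\le M^{Cp}.
$$
This proves (A6) and the lemma. $\square$

To finish the proof of Theorem 1, apply Lemma A3 to $X$ and to $Y$. Generate the descriptions $\Gamma,\Gamma'$ independently given $(X,Y)$. Their joint law minus the product of their laws has total variation
$$
\mathcal D=\sum_{j,j'}\Bigl\|\int\chi_j(x)\chi'_{j'}(y)\,N_{v_j(x)}\otimes N_{v'_{j'}(y)}\,d\Delta\Bigr\| .
$$
By Lemma A3(ii), replacing the two factors successively by $F_j$ and $F'_{j'}$ costs at most $CM^{-4}+CM^2M^{-4}$. Lemma A2 applies to each of the at most $CM^{22}$ resulting terms. Hence $\mathcal D\le CM^{-2}+e^{Ch}K_2$.

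From $(\Gamma,\Gamma')$ and fresh randomness, generate a pair $(\Gamma^*,\Gamma'^*)$ that has the product law and differs from $(\Gamma,\Gamma')$ with probability $\mathcal D/2$. Then draw $X^*$ from the conditional law of $X$ given $\Gamma=\Gamma^*$, and independently draw $Y^*$ from that of $Y$ given $\Gamma'=\Gamma'^*$. The vectors $X^*,Y^*$ are independent and have the required marginals. When the descriptions agree, they can be identified with the conditional copies in Lemma A3(i). Since $\rho_X,\rho_Y\le6$,
$$
\mathcal A(X,Y)\le C_0/M+\exp\{Ch_d(1/M)\}K_2
$$
for an absolute constant $C_0\ge1$.

Take $M=\lceil2C_0/\varepsilon\rceil$. Concavity of the logarithm gives $h_d(1/M)\le Ch_d(\varepsilon)$. Also $h_d(\varepsilon)\ge h_2(\varepsilon)\ge c\{1+\log(1/\varepsilon)\}$. Thus $\mathcal A\ge\varepsilon$ implies $K_2\ge\exp\{-Ch_d(\varepsilon)\}$, and Proposition 1(ii) gives the first assertion. For the second, take $\varepsilon=\mathcal A/12$ and use $h_d(\varepsilon)\le\min\{\varepsilon^{-2},d\log(2/\varepsilon^2)\}$. $\square$

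### Proof of Corollary 1

The equivalences follow from Theorem 1 and Proposition 1(ii) and (iii). The integral that defines projection covariance shows that it is at most $2\pi K_1$.

The function $\exp(-\|x-z\|^2/r^2)$ is a fixed continuous function of $v^0_{z,r}(x)\in[0,1]$. By the Weierstrass theorem and Lemma A1, the covariance between any two such functions of $X$ and of $Y$ tends to zero, uniformly over centres and radii. The Hilbert–Schmidt criterion is the integral of this covariance over the two centres with respect to $\Delta$, and $\|\Delta\|\le2$. $\square$

### Proof of Theorem 2

The level follows from exchangeability under independence. Write $W=\operatorname{Wcov}(X,Y)$. By Proposition 1(i), $\hat W^2$ is a $V$-statistic for $W^2$, of order eight, whose kernel is bounded by two. Therefore $E(\hat W^2-W^2)^2\le C/n$, and
$$
\operatorname{pr}(\hat W^2<W^2/2)\le C/(nW^4).
$$
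The matrices $\tilde G^X,\tilde G^Y$ are positive semidefinite, with zero row sums and traces at most $n$. Under a uniform random permutation the statistic is thus nonnegative, with mean
$$
\frac{\operatorname{tr}(\tilde G^X)\operatorname{tr}(\tilde G^Y)}{n^2(n-1)}\le\frac1{n-1}.
$$
By Markov's inequality, the test rejects whenever $\hat W^2\ge1/\{\alpha(n-1)\}$. Its power is therefore at least $1-\beta$ if
$$
n\ge C/(\alpha\beta W^4).\tag{A7}
$$
Theorem 1 completes the proof. $\square$

### Proof of Theorem 3

By symmetry assume $p\ge q$. We place $Y=\pm1$ on one coordinate axis. For points $x_1,\dots,x_N$ specified below, with $N$ even, consider all sign vectors $\sigma$ with $\sigma_{2i}=-\sigma_{2i-1}$. Under $P_\sigma$, let $Y=\sigma_i$ when $X=x_i$, and otherwise let $Y$ be an independent fair sign. The points will have equal probability, so $Y$ is a fair sign. By (A1), $\rho_Y(1,-1)\ge1/4$.

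Suppose that $p\ge2$, and let $2\le r\le p$ and $0<\delta\le1/2$. A cap of chordal radius $\delta$ on the unit sphere of $\mathbb R^r$ has normalized area at most $\delta^{r-1}/2$. A maximal packing therefore provides an even number $N\ge\delta^{-(r-1)}$ of points at mutual distances at least $\delta$. Let the law of $X$ be the equal mixture of the mass at zero, the uniform law on this sphere and the uniform law on these points.

Considering $Z=0$ and $Z'$ uniform on the sphere, we obtain
$$
\rho_X(x,x')\ge cr^{-1/2}\|u_0(x)-u_0(x')\|\qquad(x,x'\in\mathbb R^r).
$$
Consequently the function
$$
f(x,y)=y\sum_i\sigma_i\max\{0,\ \delta/2-\|u_0(x)-x_i\|\}
$$
is $Cr^{1/2}$-Lipschitz for $\rho_X+\rho_Y$. Its mean is $\delta/6$ under $P_\sigma$ and zero under the product of the marginals. Hence $\mathcal A\ge\delta/(C_1r^{1/2})$ for an absolute constant $C_1\ge1$.

Put $c_0=(2C_1)^{-2}$, $r=\min\{p,\lfloor(c_0/\varepsilon)^2\rfloor\}$ and $\delta=C_1\varepsilon r^{1/2}$. For small $\varepsilon_0$ we have $r\ge2$ and $\delta\le(r\varepsilon^2)^{1/4}/2\le1/2$. Then $\mathcal A\ge\varepsilon$ and $\log N\ge ch_r(\varepsilon)$. Either $r=p\ge d/2$, or $r$ has order $\varepsilon^{-2}$. In both cases $\log N\ge ch_d(\varepsilon)$.

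If $p=q=1$, let $X$ be uniform on $N$ points, where $N$ is the largest even integer not exceeding $(2\varepsilon)^{-1/2}$. An independent pair lies outside the support of $P_\sigma$ with probability $1/2$. By (A1), $\mathcal A\ge1/(2N^2)\ge\varepsilon$, and again $\log N\ge ch_d(\varepsilon)$.

Now choose $\sigma$ uniformly at random. Conditionally on the $X$ sample, the $Y$ observations are independent fair signs unless two $X$ observations fall in the same pair $\{x_{2i-1},x_{2i}\}$. That event has probability at most $n^2/N$. The average power of a level-$\alpha$ test is therefore at most $\alpha+n^2/N$, which proves the first assertion.

Finally, let $W$ be the least wedge covariance among the $P_\sigma$. By (A7), the wedge test of level $1/4$ has power at least $3/4$ against all of them for some $n\le CW^{-4}$. Hence $1/2\le CW^{-8}/N$, which proves the second assertion. $\square$

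### Proof of Proposition 2

For a two-row matrix $A$, the event $AX\le0$ specifies an arc of values of $\Theta$. Its covariance with $I(Y\le0)$ does not depend on $L$, and is nonzero with positive probability over $A$. Thus $K_2\ge c$, and Proposition 1 gives both lower bounds.

Let $D$ be the disc with centre $z$ and radius $r$. If $z=0$, the discrepancy is zero. Otherwise put $t=e^{LU}$, $b=\|z\|^2-r^2$ and $\gamma=|\cos(\Theta-\arg z)|$. Since $(-X,Y)$ has the law of $(X,Y)$, we may replace $I(X\in D)$ by
$$
\tfrac12I(t+b/t\le2\|z\|\gamma)+\tfrac12I(t+b/t\le-2\|z\|\gamma).
$$
Replacing $\gamma$ by one produces a variable independent of $Y$, and changes the value only if
$$
2\|z\|\gamma\le|t+b/t|\le2\|z\| .
$$
As a function of $\log t$, the middle expression is a multiple of a translated $\cosh$, $|\sinh|$ or exponential. The condition therefore restricts $\log t$ to a set of length at most $2\log(2/\gamma)$. Hence
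$$
|\Delta(D\times D')|\le2E\{\log(2/\gamma)\}/L=4(\log2)/L\le3/L .
$$
Half-planes are limits of discs, and $X$ has a density, so the same bound holds for them.

The assertions for $K_1$, projection covariance and ball covariance follow at once. A Gaussian kernel is an average of indicators of balls, so the Hilbert–Schmidt criterion is at most $6/L$.

It remains to bound the denominator of projection correlation from below. Its factor for $Y$ is a positive constant. By isotropy, two projections of $X$ at angle $\phi$ order five observations identically with probability at least $1-10\phi/\pi$. Hoeffding's coefficient is the mean of a bounded function of these two orderings, and equals $1/30$ for identical continuous variables. It is therefore at least $1/60$ when $\phi\le c$, so the factor for $X$ is bounded below uniformly in $L$. $\square$
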